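# The Price of Majority Support with Several Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ voters decides on many independent binary topics. By Anscombe's paradox, the package of all majority opinions can be voted down. Fritsch and Wattenhofer measured how much representativeness is lost by requiring the package to pass. We ask how much of this loss is recovered by dividing the topics among $k$ ballots, each of which has to pass. We prove that the representativeness that can be guaranteed, relative to the topic-wise majority, is $2/3+\Theta(\min\{1,(\ln(2k)/n)^{1/5}\})$ for all $n$ and $k$. For every fixed $k$ we also determine the leading constant. For a single ballot, the guarantee is $2/3+(0.787\ldots+o(1))\,n^{-1/5}$. In particular, any fixed improvement over $2/3$ requires exponentially many ballots.

## 1 Introduction

How many votes does an assembly need to enact what its majority wants? One vote per topic is always enough, but an assembly may face far more topics than it has time for. A single vote on everything is not enough, as Figure 1 shows.

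$$\begin{matrix} Y&N&N\\ N&Y&N\\ N&N&Y\\ Y&Y&Y\\ Y&Y&Y\end{matrix}$$

*Figure 1: Five voters (rows) and three topics (columns).*

Every topic has a majority for Y, yet the first three voters reject the package YYY. The package YYN passes, but it matches only 8 entries of the matrix, whereas YYY matches 9. Fritsch and Wattenhofer [10] call the resulting loss the *price of majority support*.

The parliamentary remedy is to divide the question. Put YY for the first two topics on one ballot, and Y for the third topic on another. If voters accept a ballot whenever they agree with at least half of it, both ballots pass. So a second ballot raises the ratio of matches from $8/9$ to $1$.

We study how well this remedy works in general. Let $r(n,k)$ be the ratio that $k$ ballots guarantee to $n$ voters, whatever the number of topics. The topics may be divided with full knowledge of all opinions.

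First, we ask how many ballots remove the price entirely. This number is exponential: up to polynomial factors it lies between $(27/25)^{n/2}$ and $2^n$ (Theorem 4.2).

Second, we determine the whole trade-off up to absolute constants (Theorem 5.6):
$$r(n,k)=\frac23+\Theta\left(\min\left\{1,\Big(\frac{\ln 2k}{n}\Big)^{1/5}\right\}\right).$$

Third, for fixed $k$ we find the exact leading term (Theorem 5.8):
$$r(n,k)=\frac23+\left(\frac{5}{3^{8/5}}+o(1)\right)\left(\frac{\gamma_k^2}{n}\right)^{1/5}.$$
Here $\gamma_k$ is the expected largest absolute value among $k$ independent standard Gaussians.

The fifth root has a simple explanation. In a bad instance, a fraction $1/2-\eta$ of the voters want Y everywhere, and the others lean towards N by a small amount $\delta$. A ballot has to win over $\eta n$ of the latter, and tailoring it to them moves each by about $\sqrt{\ln(2k)/(\eta n)}$. This pays for an excess of Ys over Ns that is $1/\delta$ times as large. In the worst case, this excess, $\eta$ and $\delta$ all have the same order. Most of our work goes into showing that such tailoring is possible in *every* voter matrix, without losing the voters who were already in favor.

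## 2 Related Work

The paradox is due to Anscombe [1]. Wagner [15] showed that it disappears when the average majority is at least $3/4$. Fritsch and Wattenhofer [10] introduced the worst-case ratio $r_t$ for one ballot, $t$ topics and arbitrarily many voters. They proved $r_t\ge 2/3-4/(3t)$ and an upper bound tending to $2\sqrt6-4\approx0.90$. For $t=999$ they computed bounds of about $0.69$ and $0.79$.

They also showed that some passing proposal follows the majority on more than half of the topics. Constantinescu and Wattenhofer [7] gave a probabilistic proof and an efficient algorithm for this result, and Baharav, Constantinescu and Wattenhofer [2] extended it to weighted topics. Our Lemma 5.2 is a variant of these averaging arguments. All three papers concern a single ballot. To our knowledge, the dependence of the ratio on the number of voters was not known even in that case.

Division of the question was studied by Kadane [12]. Câmara and Eguia [6] analyze a proposer who slices policies and bundles the parts into bills. Closest to our model are Jones, Chervenak and Christakis [11], who split binary issues into sub-bundles. They consider random divisions, hostile agenda setters, and the division into popular and unpopular issues. We instead ask what the best division guarantees. Limiting the number of ballots also resembles limiting the number of signals in Bayesian persuasion [8].

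Lemma 5.5 finds a vector that correlates with many given vectors by maximizing a potential, in the spirit of Bang's solution of the plank problem [3]. Regularized potentials and trace arguments are familiar from discrepancy theory [13]. The standard probabilistic inequalities that we use can be found in [5].

## 3 Formal Model

There are $n$ voters and $t$ topics. We write Y as $+1$ and N as $-1$, so the rows of the *voter matrix* $V$ are vectors $v_i\in\{\pm1\}^t$. We use the normalized inner product $\langle f,f'\rangle=\frac1t\sum_j f(j)f'(j)$ and its norm $\|\cdot\|$. Let $\mathbf 1$ be the all-Y vector, and put
$$b=\frac1n\sum_i v_i,\qquad a_i=\langle v_i,\mathbf 1\rangle,\qquad \beta=\langle b,\mathbf 1\rangle=\frac1n\sum_i a_i .$$
Unless stated otherwise, the options are named so that $b(j)\ge0$ for every topic $j$.

A *ballot* is a vector $p\in\{-1,0,1\}^t$, where $0$ marks the topics that it leaves out. Voter $i$ *supports* $p$ if $\langle v_i,p\rangle\ge0$. The ballot *passes* if at least $n/2$ voters support it. At least one of $p$ and $-p$ passes.

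A *$k$-agenda* consists of ballots $p_1,\dots,p_k$, possibly empty, such that every topic appears on exactly one of them. Its *outcome* is $p=\sum_l p_l$. The outcome matches $nt(1+\langle b,p\rangle)/2$ entries of $V$, and we call $\langle b,p\rangle$ its *gain*.

Let $g$ be the largest gain of a $k$-agenda whose ballots all pass. We define
$$r_V(k)=\frac{1+g}{1+\beta},\qquad r(n,k)=\inf_V r_V(k),$$
where $V$ ranges over all matrices with $n$ voters. Thus $r_V(1)$ is the relative representativeness $r_V$ of [10], and $r(n,k)$ is nondecreasing in $k$.

Throughout, $H(z)=-z\ln z-(1-z)\ln(1-z)$, and
$$\varepsilon=\varepsilon(n,k)=\Big(\frac{\ln 2k}{n}\Big)^{1/5},\qquad \gamma_k=\mathbb E\max_{l\le k}|G_l|,$$
where $G_1,\dots,G_k$ are independent standard Gaussians.

## 4 All Majority Decisions

We first look for agendas that lose nothing.

**Definition 4.1.** Let $k^*(n)$ be the least $k$ with $r(n,k)=1$.

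**Theorem 4.2.** *We have $(27/25)^{n/2}\,n^{-O(1)}\le k^*(n)\le\binom{n}{\lceil n/2\rceil}$.*

*Proof.* For the upper bound, assign each topic to a set of $\lceil n/2\rceil$ voters who want Y on it. Use one ballot per set, with Y on all of its topics.

For the lower bound, let $n$ be large and $m=\lfloor n/10\rfloor$. Take $\lceil n/2\rceil-m$ voters with opinion $\mathbf 1$, and call the other $6m+O(1)$ voters *selective*. For every set of $m+1$ selective voters, create a topic on which these are the only selective voters who want Y. Then $\ln t=6mH(1/6)-O(\ln n)$. All majorities are strict, so ratio 1 requires the outcome $\mathbf 1$.

Suppose that a ballot with Y on a nonempty set $B$ of topics passes. Then some $m$ selective voters support it. On a uniformly random topic of $B$, each of them wants Y with probability at least $1/2$. The other $5m+O(1)$ selective voters therefore have at most $m/2+1$ Ys in expectation. Subadditivity and concavity of entropy give
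$$\ln|B|\le m\ln2+5mH(1/10)+O(1).$$
Since $6H(1/6)-\ln2-5H(1/10)=5\ln(27/25)$, covering all topics takes at least $(27/25)^{5m}n^{-O(1)}$ ballots. ∎

## 5 Best Representation

Two elementary estimates will serve for both the upper and the lower bounds. If $g,\eta,\delta\ge0$ and $\beta=\frac12-\eta-\frac\delta2\ge0$, then
$$\frac{1+g}{1+\beta}\ \ge\ \frac23+\frac{2g}3+\frac{4\eta}9+\frac{2\delta}9. \tag{1}$$
The two sides differ by $O(\varepsilon^2)$ if $g,\eta,\delta=O(\varepsilon)$.

Furthermore, for all $\gamma,\eta,\delta>0$,
$$\frac{\gamma}{3\delta\sqrt{\eta n}}+\frac{4\eta}9+\frac{2\delta}9\ \ge\ \Delta(\gamma):=5\left(\frac{\gamma^2}{3^8n}\right)^{1/5}. \tag{2}$$
To see this, split the first and the last term into halves and apply the AM–GM inequality to the five resulting terms. Equality holds for $\eta=9\Delta(\gamma)/20$ and $\delta=9\Delta(\gamma)/5$.

### 5.1 Upper Bounds

**Lemma 5.1.** *For all $n$ and $k$, we have $r(n,k)\le 2/3+O(\varepsilon)$. For fixed $k$ and $n\to\infty$, we have $r(n,k)\le2/3+(1+o(1))\Delta(\gamma_k)$.*

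*Proof.* Since $r(n,k)\le1$, we may assume that $\varepsilon$ is small. Let $\eta,\delta=\Theta(\varepsilon)$ with $\delta$ rational, and let $m=\lceil\eta n\rceil$. Take $\lceil n/2\rceil-m$ voters with opinion $\mathbf 1$. Choose the columns so that, on a uniformly random topic, the opinions of the remaining voters are independent with mean $-\delta$. Then
$$\beta=\tfrac12-\eta-\tfrac\delta2+O(\varepsilon^2),\qquad \|b-\beta\mathbf 1\|\le n^{-1/2}=O(\varepsilon^2).$$
Some columns have a majority for N, and we do not rename their options. The topic-wise majority has at least as many matches as $\mathbf 1$, so the ratio of an outcome $p$ is still at most $(1+\langle b,p\rangle)/(1+\beta)$.

Consider an agenda whose ballots all pass. Each ballot $p_l$ is supported by a set $S_l$ of $m$ of the remaining voters. Put $W_l=m^{-1/2}\sum_{i\in S_l}(v_i+\delta\mathbf 1)$. Adding their support inequalities gives $\delta\sqrt m\,\langle\mathbf 1,p_l\rangle\le\langle W_l,p_l\rangle$. Since every topic is on exactly one ballot,
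$$\langle\mathbf 1,p\rangle\le\frac{\Gamma}{\delta\sqrt m},\qquad\text{where }\ \Gamma=\frac1t\sum_j\max_l|W_l(j)|.$$
On a random topic, Hoeffding's lemma gives $\mathbb Ee^{sW_l}\le e^{s^2/2}$ for all real $s$. Hence $\Gamma\le\sqrt{2\ln 2k}$, and $\Gamma/(\delta\sqrt m)=O(\varepsilon)$. Using $\langle b,p\rangle\le\beta\langle\mathbf 1,p\rangle+\|b-\beta\mathbf 1\|$, the ratio of $p$ is at most
$$\frac23+\frac{\Gamma}{3\delta\sqrt{\eta n}}+\frac{4\eta}9+\frac{2\delta}9+O(\varepsilon^2).$$
This proves the first claim.

For the second claim, choose $\eta$ and $\delta$ to give equality in (2) for $\gamma=\gamma_k$, up to a factor $1+o(1)$. It remains to show that $\Gamma\le\gamma_k+o(1)$ for every choice of the sets $S_l$.

The vector $(W_1,\dots,W_k)$ is a sum of independent centered vectors of length $O(m^{-1/2})$. Along any subsequence on which its covariance matrix converges, it tends in distribution to a centered Gaussian vector $G'$ with unit variances. The second moments are bounded, so $\Gamma\to\mathbb E\max_l|G'_l|$. Šidák's inequality [14] states that
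$$\Pr\big[\max_l|G'_l|\le s\big]\ge\prod_l\Pr\big[|G'_l|\le s\big]$$
for every centered Gaussian vector. Therefore $\mathbb E\max_l|G'_l|\le\gamma_k$. ∎

### 5.2 Random Agendas

We turn to lower bounds. The first lemma lets us repair a ballot that fails.

**Lemma 5.2.** *For every set $B$ of $s\ge1$ topics, some ballot $p$ on exactly these topics passes and satisfies*
$$\langle b,p\rangle\ge\frac1{t\sqrt{3s}}\sum_{j\in B}b(j)^2.$$

*Proof.* If $b$ vanishes on $B$, any passing ballot on $B$ will do. Otherwise, choose the signs of $p$ on $B$ uniformly at random, and let $f(p)=\frac1n\sum_i\operatorname{sgn}\langle v_i,p\rangle$. By symmetry, for $j\in B$,
$$\mathbb E\big[p(j)\operatorname{sgn}\langle v_i,p\rangle\big]=\kappa\, v_i(j),\qquad \kappa=\frac1s\,\mathbb E\Big|\sum_{j'\in B}p(j')\Big|.$$
Hölder's inequality in the form
$$\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2} \tag{3}$$
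gives $\kappa\ge1/\sqrt{3s}$. The expectation of $f(p)\langle b,p\rangle$ is $\frac\kappa t\sum_{j\in B}b(j)^2>0$, so some $p$ attains at least this value. Replacing $p$ by $-p$ if necessary, we have $0<f(p)\le1$. This ballot passes and has the required gain. ∎

Dividing the topics evenly among the ballots yields
$$g\ge\frac{\beta^2}{\sqrt{3\lceil t/k\rceil}}. \tag{4}$$

From now on, assume that $r_V(k)<1$. Call voter $i$ *loyal* if $a_i\ge0$. Since $\mathbf 1$ does not pass, fewer than $n/2$ voters are loyal. Define
$$\eta=\frac12-\frac1n\sum_i\max(a_i,0),\qquad\delta=\frac2n\sum_i\max(-a_i,0).$$
Then $\eta\ge1/(2n)$, $\delta>0$ and $\beta=\frac12-\eta-\frac\delta2$, so (1) applies to $r_V(k)$. For $\delta'>\delta$, Markov's inequality gives
$$|\{i:-\delta'\le a_i<0\}|\ge(1-\delta/\delta')\,n/2. \tag{5}$$
These are the voters we will try to win over.

We call $q_1,\dots,q_k\in\mathbb R^t$ *sweeteners* if $\sum_l|q_l(j)|\le1$ for every topic $j$. They may be random. Given the sweeteners and a number $x\in(0,1/2]$, we place each topic $j$ independently as follows.

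- With probability $x$, it goes to a uniformly random ballot with decision Y.
- With probability $(1-x)|q_l(j)|$, it goes to ballot $l$ with decision $\operatorname{sgn}q_l(j)$.
- Otherwise, it goes to a uniformly random ballot with a uniformly random decision.

Now pick an index $l$ uniformly and independently, and put $P=kp_l$ and $Q=kq_l$. We identify $P$ with the ballot $p_l$ when speaking of support. Write
$$P=x\mathbf 1+(1-x)Q+Z.$$
Given the sweeteners and $l$, the coordinates of $Z$ are independent and centered. Since $\mathbb EP(j)^2=k$, every fixed $f\in\mathbb R^t$ satisfies
$$\mathbb E\langle f,Z\rangle^2\le\frac kt\|f\|^2. \tag{6}$$

Let $\mathcal G$ be an event on which $P$ passes. In each realization of the agenda, keep the ballots $l$ for which $\mathcal G$ holds, and replace the others using Lemma 5.2. The replacements have nonnegative gain, so
$$g\ge\mathbb E\big[\langle b,P\rangle\,1_{\mathcal G}\big]. \tag{7}$$

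The next lemma shows that few loyal voters are lost. Asymptotic notation refers to a sequence of instances with $n\to\infty$.

**Lemma 5.3.** *Suppose that $1\le m\le n$ and*
$$\eta n=O(m),\qquad k/t=o(x^2),\qquad \mathbb E\sum_{i=1}^n\langle v_i,Q\rangle^2=o(mx^2).$$
*Fix $\theta>0$. With probability $1-o(1)$, at least $(\frac12-\eta)n-\theta m$ loyal voters support $P$, and $\langle b,P\rangle\ge(\beta-\theta)x$.*

*Proof.* Fix $\rho\in(0,1)$, and let $M$ be the number of voters with $a_i\ge\rho$. Then $(\frac12-\eta)n\le M+\rho(n/2-M)$, so $M\ge n/2-\eta n/(1-\rho)$. For a small enough constant $\rho$, this is at least $(\frac12-\eta)n-\theta m/2$.

We have
$$\langle v_i,P\rangle=xa_i+\langle\mathbf 1,Z\rangle+(1-x)\langle v_i,Q\rangle-\langle\mathbf 1-v_i,Z\rangle.$$
A voter with $a_i\ge\rho$ can reject $P$ only if one of the last three terms exceeds $\rho x/3$ in absolute value.

By (6), the common term $\langle\mathbf 1,Z\rangle$ does so with probability $o(1)$. By assumption, the next term does so for $o(m)$ voters in expectation. The same holds for the last term among the loyal voters, by (6) and
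$$\sum_{i\text{ loyal}}\|\mathbf 1-v_i\|^2=2\sum_{i\text{ loyal}}(1-a_i)\le2\eta n=O(m).$$
Markov's inequality now proves the first claim.

For the second claim, note that $\mathbb E\langle b,Q\rangle^2\le\frac1n\mathbb E\sum_i\langle v_i,Q\rangle^2=o(x^2)$ and $\mathbb E\langle b,Z\rangle^2=o(x^2)$. ∎

For the other voters, the rounding error $Z$ may be larger than the effect of the sweetener. This costs only a constant factor.

**Lemma 5.4.** *Condition on the sweeteners and on $l$. If $xa_i+(1-x)\langle v_i,Q\rangle\ge0$, then voter $i$ supports $P$ with probability at least $1/44$.*

*Proof.* The integer $T=\sum_jv_i(j)p_l(j)$ is a sum of independent terms in $\{-1,0,1\}$, and $\mathbb ET\ge0$. Let $D=T-\mathbb ET$ and $\sigma^2=\mathbb ED^2$. If $\sigma^2\le1/2$, then $\Pr[T\le-1]\le1/2$ by Chebyshev's inequality. Otherwise $\mathbb ED^4\le3\sigma^4+4\sigma^2\le11\sigma^4$, and (3) gives
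$$\frac{\sigma}{2\sqrt{11}}\le\mathbb E\max(D,0)\le\sigma\sqrt{\Pr[D>0]}.$$
Hence $\Pr[T\ge0]\ge1/44$. ∎

We will combine this with the reverse Markov inequality: a random variable in $[0,N]$ with mean at least $cN$ is at least $cN/2$ with probability at least $c/2$.

### 5.3 A Matching Lower Bound

We now construct sweeteners for an arbitrary voter matrix. Each of them moves a constant fraction of a prescribed set of voters, while its average effect on the whole electorate stays small.

**Lemma 5.5.** *Let $S$ be a set of $N$ voters, and suppose that $\tau:=\frac1{32}\sqrt{\ln(500k)/N}\le\frac14$. There are sweeteners $q_1,\dots,q_k$ such that, for every $l$,*

1. *$\langle v_i,kq_l\rangle\ge\tau/500$ for at least $N/20$ voters $i\in S$, and*
2. *$\sum_{i=1}^n\langle v_i,kq_l\rangle^2\le n\tau^2$.*

*Proof.* Let $\alpha=1/(500k)$, and let $\mu$ be any probability distribution on the topics. Draw a topic $j$ from $\mu$ and an independent uniform sign $s$. Let $\Omega$ be the set of pairs $(j,s)$ of positive probability, and put $X_i(j,s)=sv_i(j)$.

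For $z:\Omega\to[0,1]$ with $\mathbb Ez=\alpha$, write $u_i=\mathbb E[zX_i]/\alpha$. Choose such a $z$ to maximize
$$\Phi(z)=\tau^2\sum_{i\in S}\Big(1-\cos\frac{u_i}\tau\Big)-\frac N{32n}\sum_{i=1}^nu_i^2-\frac{H(\alpha)-\mathbb EH(z)}{32\alpha}.$$
We have $0<z<1$ everywhere. Otherwise a small step towards the constant function $\alpha$ would increase $\Phi$, because $H$ has infinite slope at $0$ and $1$.

*Comparison with the constant function.* The constant function $\alpha$ has $\Phi=0$. The first term of $\Phi$ is at most $2N\tau^2$, and both subtracted terms are nonnegative. Hence
$$\sum_{i=1}^nu_i^2\le64n\tau^2,\qquad H(\alpha)-\mathbb EH(z)\le64\alpha N\tau^2=\frac\alpha{16}\ln\frac1\alpha. \tag{8}$$
On the other hand,
$$H(\alpha)-\mathbb EH(z)=\mathbb E\Big[z\ln\frac z\alpha+(1-z)\ln\frac{1-z}{1-\alpha}\Big]\ge\mathbb E\Big[z\ln\frac z\alpha-z+\alpha\Big].$$
The last integrand is nonnegative. Since $\alpha\le1/500$, it is at least $\frac z2\ln\frac1\alpha$ when $z\ge1/8$. Thus $\mathbb E[z1_{z\ge1/8}]\le\alpha/8$, and so $\mathbb Ez^2\le\alpha/4$.

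Let $w=z(1-z)$ and $\bar w=\mathbb Ew\ge3\alpha/4$. Let $\nu$ be the distribution on $\Omega$ with density $w/\bar w$. If $|u_i|<\tau$, then
$$|\mathbb E_\nu X_i|\le\frac{\alpha\tau+\alpha/4}{3\alpha/4}\le\frac23,\qquad\text{so}\qquad\cos(u_i/\tau)\operatorname{Var}_\nu X_i\ge\frac59\cos1\ge\frac14. \tag{9}$$

*The second derivative.* Let $e:\Omega\to\mathbb R$ satisfy $\mathbb E_\nu e=0$ and $\mathbb E_\nu e^2=1$. Moving $z$ in the direction $we$ preserves $\mathbb Ez$, so the second derivative of $\Phi$ in this direction is at most 0. Using $H''(z)=-1/w$ and multiplying by $\alpha^2/\bar w^2$, we obtain
$$\sum_{i\in S}\cos(u_i/\tau)\,(\mathbb E_\nu[eX_i])^2\le\frac N{16n}\sum_{i=1}^n(\mathbb E_\nu[eX_i])^2+\frac\alpha{32\bar w}.$$
Sum this over an orthonormal basis of the span of $\{X_i-\mathbb E_\nu X_i:i\in S\}$ in $L^2(\nu)$. The basis has at most $N$ elements. Parseval's identity on the left and Bessel's inequality on the right give
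$$\sum_{i\in S}\cos(u_i/\tau)\operatorname{Var}_\nu X_i\le\frac N{16}+\frac N{24}\le\frac N8.$$
Let $N'$ be the number of $i\in S$ with $|u_i|\ge\tau$. By (9), $(N-N')/4-N'\le N/8$, so $N'\ge N/10$. After exchanging the two signs $s$ if necessary, $u_i\ge\tau$ holds for at least $N/20$ voters of $S$.

Put $q(j)=z(j,1)-z(j,-1)$ on the support of $\mu$, and $q(j)=0$ elsewhere. Then
$$|q|\le1,\qquad\mathbb E_\mu|q|\le2\alpha,\qquad\mathbb E_\mu[v_iq]=2\alpha u_i.$$

*Obtaining $k$ sweeteners.* We construct them one at a time. In step $l$, let $c(j)=1-\sum_{l'<l}|q_{l'}(j)|$ and $\bar c=\langle c,\mathbf 1\rangle$. Apply the construction above with $\mu$ proportional to $c$, and put $q_l(j)=c(j)q(j)$.

This keeps $c$ nonnegative and decreases $\bar c$ by at most $2\alpha$. Hence $1/2\le\bar c\le1$ in all $k$ steps. Finally, $\langle v_i,kq_l\rangle=\bar c\,u_i/250$, which gives the first property and, with (8), the second. ∎

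We can now prove the first main theorem.

**Theorem 5.6.** *There are absolute constants $c,C>0$ such that, for all $n$ and $k$,*
$$c\min\{1,\varepsilon\}\le r(n,k)-\frac23\le C\min\{1,\varepsilon\}.$$

*Proof.* The upper bound follows from Lemma 5.1. We first prove the lower bound for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a suitable constant. If no such constants $c$ and $\varepsilon_0$ exist, there is a sequence of instances with $\varepsilon\to0$ and $r_V(k)=2/3+o(\varepsilon)$. By (1), we have $g,\eta,\delta=o(\varepsilon)$ and $\beta\to1/2$. By (4), $k/t=o(\varepsilon^2)$.

By (5), there is a set $S$ of $N=\lceil\varepsilon n\rceil$ voters with $-2\delta\le a_i<0$. Take the sweeteners of Lemma 5.5, for which $\tau=\Theta(\varepsilon^2)$, and let $x=\varepsilon$. For every $l$, at least $N/20$ voters of $S$ satisfy
$$xa_i+(1-x)\langle v_i,Q\rangle\ge-2\varepsilon\delta+\tau/1000>0.$$
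By Lemma 5.4 and the reverse Markov inequality, with probability at least $1/1760$, at least $N/1760$ voters of $S$ support $P$. None of them is loyal.

Since $n\tau^2=o(Nx^2)$, Lemma 5.3 applies with $m=N$ and $\theta=1/2000$. As $\eta n=o(N)$, it follows that with probability at least $1/1760-o(1)$, the ballot $P$ passes and $\langle b,P\rangle\ge\varepsilon/3$. Now (7) gives $g=\Omega(\varepsilon)$, a contradiction.

It remains to treat $\varepsilon(n,k)>\varepsilon_0$. If $\varepsilon(n,1)\le\varepsilon_0$, let $k'$ be the largest integer with $\varepsilon(n,k')\le\varepsilon_0$. Then $\varepsilon(n,k')\ge\varepsilon_0/2$, and we use $r(n,k)\ge r(n,k')$. If $\varepsilon(n,1)>\varepsilon_0$, then $n$ is bounded, and we use (1) with $\eta\ge1/(2n)$. ∎

Together with Theorem 4.2, this shows that guaranteeing any fixed ratio in $(2/3,1]$ takes $e^{\Theta(n)}$ ballots.

### 5.4 The Exact Constant

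In this subsection $k$ is fixed and $n\to\infty$, so $\varepsilon=\Theta(n^{-1/5})$. For every $n$, choose a matrix with $r_V(k)\le r(n,k)+1/n$. Lemma 5.1, (1) and (4) give
$$g,\eta,\delta=O(\varepsilon),\qquad\beta\to1/2,\qquad t=\Omega(\varepsilon^{-2}). \tag{10}$$
Fix $\zeta\in(0,1/3)$, and put
$$\eta'=\eta+\zeta\varepsilon,\qquad\delta'=\delta+\zeta\varepsilon,\qquad m=\lceil\eta'n\rceil,\qquad L=\{i:-\delta'\le a_i<0\}.$$
Then $m=\Theta(\varepsilon^{-4})$, and $|L|=\Omega(n)$ by (5). We write $\operatorname{avg}_i$ for the average over $i\in L$.

The voters in Lemma 5.1 have independent opinions. We show that every nearly worst-case matrix has a weak form of this property.

**Lemma 5.7.** *Let $\Pi$ be the orthogonal projection onto a subspace $U\subseteq\mathbb R^t$ of dimension $O(m)$. Then $\operatorname{avg}_i\|\Pi v_i\|^2=o(1)$.*

*Proof.* Otherwise, along a subsequence, $\Omega(n)$ voters of $L$ satisfy $\|\Pi v_i\|^2\ge\rho$ for a constant $\rho>0$. By (10), we may enlarge $U$ so that its dimension $d$ tends to infinity while remaining $O(m)$.

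Let $e_1,\dots,e_d$ be an orthonormal basis of $U$, and let $\Xi=d^{-1/2}\sum_a\xi_ae_a$ with independent standard Gaussians $\xi_a$. Let $\pi$ clip each coordinate to $[-1,1]$, and put $\sigma=\rho/6$. We use a single ballot with sweetener $q=\pi(\sigma\Xi)$.

For every voter, $\langle v_i,q\rangle$ is an odd and $d^{-1/2}$-Lipschitz function of $\xi$. By the Gaussian Poincaré inequality, the variance of a Lipschitz function of $\xi$ is at most its squared Lipschitz constant. Hence
$$\mathbb E\langle v_i,q\rangle^2\le1/d. \tag{11}$$

Fix a large constant $R$ and a voter with $\|\Pi v_i\|^2\ge\rho$. Let $h=R\,\Pi v_i/\sqrt d$, so $\|h\|\le R/\sqrt d\le1$ for large $n$. With probability at least $3/4$, we have $\|\Xi\|\le2$. In that case, for $|s|\le1$, the indicator of the clipped coordinates of $\sigma(\Xi+sh)$ has norm at most $3\sigma$. Differentiating in $s$ and using the Cauchy–Schwarz inequality gives
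$$\big\langle v_i,\pi(\sigma(\Xi+h))-\pi(\sigma(\Xi-h))\big\rangle\ge2\sigma\big(\langle v_i,h\rangle-3\sigma\|h\|\big)\ge\frac{\rho^2R}{6\sqrt d}.$$
Let $A=\{f\in U:|\langle v_i,\pi(\sigma f)\rangle|\ge\rho^2R/(12\sqrt d)\}$. For one of the two signs, $\Pr[\Xi\pm h\in A]\ge3/8$.

The density of $\Xi\pm h$ with respect to $\Xi$ has second moment at most $e^{R^2}$. By the Cauchy–Schwarz inequality, $\Pr[\Xi\in A]\ge(3/8)^2e^{-R^2}$. Symmetry then gives
$$\Pr\Big[\langle v_i,q\rangle\ge\frac{\rho^2R}{12\sqrt d}\Big]\ge\frac{e^{-R^2}}{16}.$$

Choose $x=\min\{1/2,\ \rho^2R/(24\delta'\sqrt d)\}$. On the event above, $xa_i+(1-x)\langle v_i,q\rangle\ge0$. By Lemma 5.4 and the reverse Markov inequality, $\Omega(n)$ voters of $L$ support $P$ with probability $\Omega(1)$.

Since $dx^2\to\infty$ and $t\ge d$, inequality (11) lets us apply Lemma 5.3 with one ballot, with $n$ in place of $m$, and with a small enough $\theta$. As $\eta\to0$, some realization of the ballot passes and has gain at least $x/3$.

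This ballot covers all topics, so $g\ge x/3$. But $\delta'\sqrt d=O(1/\varepsilon)$, and therefore $g\ge c'R\varepsilon$ for large $n$, where $c'>0$ does not depend on $R$. For large $R$, this contradicts (10). ∎

**Theorem 5.8.** *For fixed $k$ and $n\to\infty$,*
$$r(n,k)=\frac23+\left(\frac5{3^{8/5}}+o(1)\right)\left(\frac{\gamma_k^2}n\right)^{1/5}.$$

*Proof.* The upper bound is part of Lemma 5.1. For the lower bound, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the positive semidefinite operator $f\mapsto\operatorname{avg}_i\langle v_i,f\rangle v_i$, padded with zeros. They sum to 1.

By Lemma 5.7, $\lambda_1+\dots+\lambda_{Mm}\to0$ for every fixed integer $M$. So we can choose $d$ with $d/m\to\infty$ and $\lambda_1+\dots+\lambda_{d+1}\to0$. In particular, $t/m\to\infty$.

Let $\Pi$ project onto the span of the first $d$ eigenvectors and the vector $\operatorname{avg}_iv_i$. For $i\in L$, put $y_i=v_i-\Pi v_i$. Then $\|y_i\|\le1$, and since $\lambda_{d+1}\le1/d$,
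$$\operatorname{avg}_iy_i=0,\qquad\operatorname{avg}_i\|v_i-y_i\|^2=o(1),\qquad\max_{\|f\|\le1}\operatorname{avg}_i\langle y_i,f\rangle^2=o(1/m). \tag{12}$$

For each ballot, draw $m$ *targets* from $L$, all independently and uniformly. Lemma A.1 in the Appendix uses (12) to construct sweeteners with two properties. First, $\mathbb E\langle v_i,Q\rangle^2=o(1/m)$ uniformly over all $n$ voters. Second, each target $i$ of the chosen ballot satisfies $\langle v_i,Q\rangle\ge(\gamma_k-\zeta)/\sqrt m$ with probability $1-o(1)$.

Let $x=(\gamma_k-2\zeta)/(\delta'\sqrt m)=\Theta(\varepsilon)$. For a target with the second property,
$$\langle v_i,P\rangle\ge\frac{\zeta-o(1)}{\sqrt m}+\langle v_i,Z\rangle.$$
Given the targets and $l$, the last term is centered with variance at most $k^2/t=o(1/m)$. So each target supports $P$ with probability $1-o(1)$. The expected number of repeated targets is $O(m^2/|L|)=o(m)$. Hence, with probability $1-o(1)$, at least $m-o(m)$ distinct voters of $L$ support $P$.

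Lemma 5.3 applies, because $k/t=o(\varepsilon^4)$, $n/m=\Theta(\varepsilon^{-1})$ and $mx^2=\Theta(\varepsilon^{-2})$. Moreover, $m-\eta n\ge\zeta\varepsilon n=\Omega(m)$. Since $\theta$ can be taken arbitrarily small, $P$ passes with probability $1-o(1)$, and (7) gives $g\ge(1/2-o(1))x$. By (1) and (2),
$$r_V(k)-\frac23\ \ge\ \frac{\gamma_k-2\zeta}{3\delta'\sqrt{\eta'n}}+\frac{4\eta'}9+\frac{2\delta'}9-\frac{2\zeta\varepsilon}3-o(\varepsilon)\ \ge\ \Delta(\gamma_k-2\zeta)-\zeta\varepsilon$$
for large $n$. Letting $\zeta\to0$ completes the proof. ∎

For $k=1$ we have $\gamma_1^2=2/\pi$, so the coefficient of $n^{-1/5}$ is $5\,(2/(3^8\pi))^{1/5}=0.787\ldots$

## 6 Conclusion

Dividing the question lowers the worst-case price of majority support, but only very slowly. Doubling the advantage over $2/3$ requires multiplying the logarithm of the number of ballots by a constant factor.

Two constants remain open. We do not know whether the formula of Theorem 5.8 continues to hold when $k$ grows with $\ln k=o(n)$. We also have not determined the base of the exponential in Theorem 4.2, which lies between $\sqrt{27/25}\approx1.039$ and $2$.

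## A Appendix

**Lemma A.1.** *Fix $k$ and $\zeta>0$. Let $m\to\infty$, and let the vectors $y_i$, $i\in L$, satisfy $\|y_i\|\le1$ and (12). Draw $i(l,r)\in L$ independently and uniformly for $l\le k$ and $r\le m$. There are sweeteners, depending on these draws, such that for all $l$ and $r$:*

*(a) $\mathbb E\langle f,q_l\rangle^2=o(1/m)$, uniformly over $f\in\{\pm1\}^t$;*

*(b) $\langle v_{i(l,r)},kq_l\rangle\ge(\gamma_k-\zeta)/\sqrt m$ with probability $1-o(1)$.*

*Proof.* We use a smooth version of the rule that gives each topic to the ballot whose targets are most united on it. For $w\in\mathbb R^k$, let
$$\varphi_l(w)=\frac{\sinh(Kw_l)}{\sum_{l'}\cosh(Kw_{l'})}.$$
Then $\sum_l|\varphi_l|\le1$, and for fixed $K$ the partial derivatives of each order are bounded. As $K\to\infty$, the sum $\sum_lw_l\varphi_l(w)$ tends to $\max_l|w_l|$.

For $G=(G_1,\dots,G_k)$, Gaussian integration by parts, symmetry and dominated convergence give
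$$\kappa:=\mathbb E\,\partial_l\varphi_l(G)=\mathbb E[G_l\varphi_l(G)]\to\gamma_k/k\qquad(K\to\infty).$$
Fix $K$ with $k\kappa>\gamma_k-\zeta$. Implicit constants may now depend on $k$ and $K$.

Let $W_l=m^{-1/2}\sum_ry_{i(l,r)}$ and $W(j)=(W_1(j),\dots,W_k(j))$. Define
$$\psi_l(j)=\mathbb E\varphi_l(W(j)),\qquad\chi(j)=\frac1{1+\sum_l|\psi_l(j)|},\qquad q_l(j)=\chi(j)\big(\varphi_l(W(j))-\psi_l(j)\big).$$
These are sweeteners with $\mathbb Eq_l=0$. Note that $\psi_l$ and $\chi$ are not random.

*Taylor expansion.* Put $\omega(y)=|y^2-1|+m^{-1/2}$. Let $F:\mathbb R^k\to\mathbb R$ be a fixed function with bounded second and third derivatives, and let $\mathbf e_l$ be the $l$-th unit vector of $\mathbb R^k$. Then
$$F\Big(w+\frac{y\,\mathbf e_l}{\sqrt m}\Big)=F(w)+\frac y{\sqrt m}\partial_lF(w)+\frac1{2m}\partial_l^2F(w)+O\Big(\frac{\omega(y)}m\Big). \tag{13}$$
Here we use the third-order remainder if $|y|\le2$, and the second-order remainder otherwise.

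Let $\omega_i=\frac1t\sum_j\omega(y_i(j))$. Since $y_i(j)^2-1=(y_i(j)-v_i(j))(y_i(j)+v_i(j))$, we have $\omega_i\le2\|v_i-y_i\|+m^{-1/2}$. Hence $\omega_i\le5$ and $\operatorname{avg}_i\omega_i^2=o(1)$.

*Gaussian approximation.* Following Lindeberg's method (see [4]), replace the $km$ summands of $W(j)$ one at a time by Gaussians of variance $1/m$. By (13) and $\operatorname{avg}_iy_i=0$, each replacement changes the expectation of $F$ by $O(\operatorname{avg}_i\omega(y_i(j))/m)$. Therefore
$$\frac1t\sum_j\big|\mathbb EF(W(j))-\mathbb EF(G)\big|=o(1). \tag{14}$$
The same holds if one summand of $W$ is omitted, since inserting one Gaussian summand costs $O(1/m)$. As $\mathbb E\varphi_l(G)=0$, it follows that $\frac1t\sum_j(1-\chi(j))=o(1)$.

*Variance.* Fix $f\in\{\pm1\}^t$ and all draws except $i=i(l',r)$. Let $W^\circ$ be $W$ without this summand. With products taken coordinatewise, (13) gives
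$$\langle f,q_l\rangle=\text{const}+m^{-1/2}\big\langle f\chi\,\partial_{l'}\varphi_l(W^\circ),\,y_i\big\rangle+O(\omega_i/m),$$
where the constant does not depend on $i$. By the last part of (12) and $\operatorname{avg}_i\omega_i^2=o(1)$, the variance over $i$ is $o(1/m^2)$. This is uniform in $f$ and in the other draws.

The Efron–Stein inequality [9] states that the variance of a function of independent variables is at most the sum of its expected variances in each variable given the others. So $\operatorname{Var}\langle f,q_l\rangle=o(1/m)$, which proves (a). By uniformity, the same bound holds after conditioning on any one draw.

*The effect on a target.* Condition on $i=i(l,r)$, and again let $W^\circ$ omit this summand. Put $D(j)=\mathbb E\,\partial_l\varphi_l(W^\circ(j))$. Apply (13), average over the other draws, and subtract the average over $i$. This gives
$$\mathbb E\big[\langle v_i,q_l\rangle\mid i\big]=m^{-1/2}\langle v_i\chi D,y_i\rangle+O(1/m).$$
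Since $v_i(j)^2=1$ and $D$ is bounded, (14) implies
$$\langle v_i\chi D,y_i\rangle=\langle\chi D,\mathbf 1\rangle+O(\|v_i-y_i\|)=\kappa+o(1)+O(\|v_i-y_i\|).$$
By (12), the last term tends to 0 in probability. The conditional variance of $\langle v_i,q_l\rangle$ is $o(1/m)$, so $\sqrt m\,\langle v_i,q_l\rangle\to\kappa$ in probability. This proves (b). ∎

## References

[1] G. E. M. Anscombe. On frustration of the majority by fulfilment of the majority's will. *Analysis* 36, 1976.

[2] C. Baharav, A. Constantinescu and R. Wattenhofer. Condorcet winners and Anscombe's paradox under weighted binary voting. arXiv:2502.14639, 2025.

[3] T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society* 2, 1951.

[4] P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

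[6] O. Câmara and J. X. Eguia. Slicing and bundling. Manuscript, 2017.

[7] A. Constantinescu and R. Wattenhofer. Computing the best policy that survives a vote. *AAMAS*, 2023. arXiv:2303.00660.

[8] S. Dughmi, D. Kempe and R. Qiang. Persuasion with limited communication. arXiv:1606.07843, 2016.

[9] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9, 1981. For the form used here, see [5, Theorem 3.1].

[10] R. Fritsch and R. Wattenhofer. The price of majority support. *AAMAS*, 2022. arXiv:2201.12303.

[11] M. I. Jones, M. Chervenak and N. A. Christakis. It is easy for multi-issue bundles to advance anti-democratic agendas. arXiv:2307.11873, 2023.

[12] J. B. Kadane. On division of the question. *Public Choice* 13, 1972.

[13] L. Pesenti and A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

[14] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 1967.

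[15] C. Wagner. Anscombe's paradox and the rule of three-fourths. *Theory and Decision* 15, 1983.
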